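\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\sU}{\mathsf U}
\newcommand{\sW}{\mathsf W}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}

\begin{document}
\title{A universal and exact compression code for information sources of interacting qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Block codes compress a system of interacting qubits to its von Neumann entropy rate, with a small error. We show that on the infinite lattice $\Z^d$ this rate can be approached with no error, by a stationary code that does not depend on the source. Divide the lattice into blocks of $m^d$ qubits and let $7<r<m^d$. We construct one sequence of reversible quantum cellular automata which, in the limit, transfers every ergodic source of entropy less than $r-7$ bits per block onto $r$ qubits per block. It uses one auxiliary qubit per block, counted among the $r$. The limit is an isomorphism of von Neumann algebras.

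For Gibbs states of translation-invariant finite-range interactions, at any positive temperature at which all coexisting phases obey the same entropy bound, the auxiliary qubits can be omitted. In this case a qubit is encoded or recovered from a neighbourhood of large radius $\rho$ with error at most $\exp(-c\rho^d/(\log^*\rho)^{2d})$. For translation-invariant Gibbs states we also show that no exact stationary code has a rate below the entropy rate, and that no stationary compression scheme of range $\rho$ has an error below $\exp(-C\rho^d)$.
\end{abstract}

\section{Introduction}

This paper concerns the storage of the output of a quantum information source formed by qubits on a lattice. We ask for a code with three properties besides a good rate. It should be \emph{exact}: the source, together with its entanglement with the environment, is recovered without error. It should be \emph{universal}: only an upper bound on the entropy is known in advance. And it should be \emph{stationary and local}: the same rule is applied everywhere, and a given qubit is recovered from the stored qubits near it.

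We show that exactness, universality and stationarity can be had together at any rate above the von Neumann entropy rate of an ergodic source. For thermal sources whose phases all satisfy the entropy bound, the same code is also local, with an error that decays almost as fast as is possible.

Let us recall the classical situation. Shannon's theorem \cite{shannon} encodes a long string from an ergodic source at any rate above the entropy rate, and gives up on atypical strings. A sliding-block code \cite{gno} instead applies a shift-invariant rule to the whole infinite sequence. By Krieger's generator theorem \cite{krieger}, such a rule can be made exactly invertible as soon as the entropy is less than the logarithm of the size of the output alphabet. Hochman \cite{hochman} showed that one rule can serve all aperiodic sources below this threshold. Codes that allow a symbol to be read without decompressing the whole file have been built by passing atypical blocks to successively larger scales; see Vatedka and Tchamkerten \cite{vt}.

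The quantum theory began with Schumacher's theorem for independent sources \cite{schumacher}. Petz and Mosonyi \cite{pm} treated a class of sources with memory. Datta and Suhov \cite{ds} proposed Gibbs states of interacting spins as sources, and proved that the compression limit is the entropy rate for small quantum perturbations of classical systems at low temperature. Bjelakovi\'c, Kr\"uger, Siegmund-Schultze and Szko{\l}a \cite{bkss} then proved the Shannon--McMillan theorem for all ergodic quantum lattice systems; for the resulting coding theorem see \cite{bs}. Universal codes were found by Jozsa and the Horodeckis \cite{jhhh} for independent sources and by Kaltchenko and Yang \cite{ky} for ergodic chains. See \cite{datta} for a recent extension to almost independent sources.

All these quantum codes are block codes. Improving the fidelity means taking a larger block and encoding afresh, and nothing forces the successive encodings to converge. Exact stationary isomorphisms between certain quantum systems built from product states have recently been obtained \cite{cs}, but there the map is constructed for a given pair of states. We know of no earlier quantum code that is both exact and universal.

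Our code is an infinite sequence of reversible local operations, acting on larger and larger scales. Each one repairs the places where its predecessors failed, and does nothing to typical data which are already compressed. No measurement is made and the source is never estimated. Near any given site the operations eventually stop acting, and so there is a limiting output. For a Gibbs state, its observables generate the whole von Neumann algebra of the source. Thus a single block-spin transformation, chosen without knowledge of the Hamiltonian, removes a fixed fraction of the spins from every thermal state of sufficiently low entropy and loses nothing.

Four ideas are borrowed. Deferring failures to a larger scale is familiar from classical coding \cite{vt}. The dimension count for universal subspaces is that of \cite{jhhh,ky}. Applying a classical almost sure theorem to commuting block projections goes back to \cite{chained}. The stationary partitions use Linial's local symmetry breaking \cite{linial}, in the spirit of \cite{hsw}. The main new steps are Lemmas \ref{gates} and \ref{stable}, which make the repairs unitary and make both the encoders and the decoders converge. Exactness is a statement about the infinite-volume limit, and we make no claim about the number of elementary gates required.

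Section \ref{setup} describes the sources. Section \ref{results} states the main theorem and proves the converse bounds. The main theorem is proved in Section \ref{proofs}.

\section{Quantum spin systems}\label{setup}

We attach a qubit to each point of $\Z^d$, $d\ge1$. For finite $X$, let $\cA_X$ be the matrix algebra of the qubits in $X$, and let $\cA$ be the norm closure of the union of these algebras. A \emph{source} is a state $\omega$ on $\cA$, with local density matrices $\omega_X$. We let $\cA$ act on the GNS space $\cH_\omega$, with cyclic vector $\Omega$. Errors will be measured by
\[
\|a\Omega\|=\omega(a^*a)^{1/2}.
\]
For $a\in\cA_X$ this equals $\|a\Psi\|$ for every purification $\Psi$ of $\omega_X$, so it controls correlations with the environment as well. Entropies are in bits.

A source is \emph{periodic} if it is invariant under $\ell\Z^d$ for some $\ell\ge1$, and \emph{ergodic} if it is extremal among the states with that invariance. Put $\Lambda_n=[0,n)^d\cap\Z^d$. The entropy rate of a periodic source is
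\[
h(\omega)=\lim_{n\to\infty}n^{-d}S(\omega_{\Lambda_n}).
\]
Its \emph{block compression limit} $\bar h(\omega)$ is the infimum of the numbers $R$ for which there are projections $p_n\in\cA_{\Lambda_n}$ with $\tr p_n\le 2^{Rn^d}$ and $\omega(p_n)\to1$. For ergodic sources $\bar h(\omega)=h(\omega)$ \cite{bkss}.

An \emph{interaction} is a translation-invariant family $\Phi=\{\Phi_X\}$ of self-adjoint operators $\Phi_X\in\cA_X$, of finite range. It defines a time evolution $\tau_t$ of $\cA$. By a \emph{Gibbs state} we mean any KMS state for $\tau_t$ at an inverse temperature $0<\beta<\infty$ \cite{br}. It need not be unique or periodic. The infinite-volume limits of the states considered in \cite{ds} are examples. Set
\[
H_\Lambda=\sum_{X\subset\Lambda}\Phi_X,\qquad
\Xi_\Lambda(\beta)=\tr e^{-\beta H_\Lambda},\qquad
\phi(\beta)=\lim_{n\to\infty}n^{-d}\ln\Xi_{\Lambda_n}(\beta).
\]
The function $\phi$ is convex, and we use its left derivative to define
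\begin{equation}\label{hplus}
h^+=\frac{\phi(\beta)-\beta\phi'(\beta-)}{\ln2}.
\end{equation}
By the variational principle, $h^+$ is the largest entropy rate of a translation-invariant Gibbs state. When $\phi$ is differentiable at $\beta$, it is the rate that appears in \cite{ds}.

We quote three standard facts. Part (a) is Araki's perturbation theorem, as in \cite[Theorem 5.1]{djp}. For (b) see \cite[Section 6.2.2]{br}, and for (c) see \cite[Theorem 6.2.4]{br}.

\begin{proposition}\label{araki}
Let $\omega$ be a Gibbs state, define $\cL$ by $e^{it\cL}a\Omega=\tau_t(a)\Omega$, and let $P$ be a local self-adjoint observable.

(a) The vector $\Omega_P=e^{-\beta(\cL+P)/2}\Omega$ exists and $\|\Omega_P\|\le e^{\beta\|P\|/2}$. The state $\omega^P$ given by $\Omega_P/\|\Omega_P\|$ is a KMS state for the evolution implemented by $e^{it(\cL+P)}$. The relative entropy of $\omega$ with respect to $\omega^P$ is at most $2\beta\|P\|/\ln2$.

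(b) Let $Q_1,\dots,Q_M$ be disjoint finite sets, and let $-P$ be the sum of those $\Phi_X$ for which $X$ meets some $Q_i$ without being contained in it. Then $\omega^P$ is the tensor product of the states $e^{-\beta H_{Q_i}}/\Xi_{Q_i}(\beta)$ and a state of the remaining qubits.

(c) There are $s>0$ and $C_1$, depending only on $\Phi$, such that if $\Phi_X\ne0$ and $a\in\cA_X$, then $\tau_t(a)$ extends analytically to $|t|<2s$ with norm at most $C_1\|a\|$.
\end{proposition}

Parts (a) and (b), with monotonicity of relative entropy, give the thermal area law \cite{wolf}. For a cube $Q$ of side $n$ and any finite $\Lambda\supset Q$, the mutual information in $\omega$ satisfies
\begin{equation}\label{area}
I(Q:\Lambda\setminus Q)\le Cn^{d-1}.
\end{equation}

We also have to compare small probabilities in $\omega$ and $\omega^P$. An operator comparison between $\omega_\Lambda$ and the finite-volume Gibbs state, up to factors $e^{o(|\Lambda|)}$, is false in general \cite{pettinari,wesle}. The following weaker estimate holds at every temperature.

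\begin{proposition}\label{compare}
There are $\theta\in(0,1)$ and $C$, depending only on $\Phi$ and $\beta$, with the following property. Let $P$ be a sum of $M$ self-adjoint terms, each belonging to some $\cA_X$ and having norm at most $2\|\Phi_X\|$. Then, for every Gibbs state $\omega$ and every projection $E\in\cA$,
\begin{equation}\label{comp1}
\omega(E)\le e^{CM}\,\omega^P(E)^\theta .
\end{equation}
If $u$ is a tensor product of Pauli matrices on at most $M$ qubits, then
\begin{equation}\label{comp2}
\omega(E)\le e^{CM}\,\omega(uEu)^\theta .
\end{equation}
\end{proposition}

\begin{proof}
For real $t$ we have $e^{it(\cL+P)}\Omega=\Gamma_t\Omega$, where
\[
\Gamma_t=\sum_{n\ge0}(it)^n\int_{0\le t_1\le\dots\le t_n\le1}
\tau_{tt_1}(P)\cdots\tau_{tt_n}(P)\,dt_1\cdots dt_n .
\]
By Proposition \ref{araki}(c), this series is analytic for $|t|<2s$, with norm at most $e^{C_2M}$. Hence $\Omega$ is in the domain of $e^{s(\cL+P)}$ and $\|e^{s(\cL+P)}\Omega\|\le e^{C_2M}$.

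The function $z\mapsto Ee^{-z(\cL+P)}\Omega$ is therefore bounded and continuous on the strip $-s\le\operatorname{Re}z\le\beta/2$, and analytic inside. On the left edge its norm is at most $e^{C_2M}$. On the right edge its norm equals $\|E\Omega_P\|$, because $\omega^P$ is invariant under the perturbed evolution. The three-lines theorem at $z=0$ gives
\[
\|E\Omega\|\le e^{(1-\theta)C_2M}\|E\Omega_P\|^\theta,\qquad \theta=\frac{s}{s+\beta/2}.
\]
Together with the bound on $\|\Omega_P\|$, this proves \eqref{comp1}.

For \eqref{comp2} take $P=\sum_X(u\Phi_Xu-\Phi_X)$, which has $O(M)$ nonzero terms. Then $\cL+P=u\cL u$. If $\mathcal J$ is the modular conjugation, then
\[
\Omega_P=ue^{-\beta\cL/2}u\Omega=u\,\mathcal Ju\mathcal J\,\Omega .
\]
Since $\mathcal Ju\mathcal J$ is a unitary commuting with $\cA$, we get $\omega^P(E)=\omega(uEu)$.
\end{proof}

\section{Data compression limit}\label{results}

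Divide the lattice into blocks $mx+\Lambda_m$, $x\in\Z^d$. From now on \emph{site} $x$ means the corresponding block, and volumes, distances and translations refer to the lattice of sites. The rates $h$, $\bar h$ and $h^+$ remain rates per original qubit. We use the $\ell^\infty$ distance, and $B(X,t)$ is the set of sites within distance $t$ of $X$. A map on observables has \emph{range} $\rho$ if it takes observables in $X$ to observables in $B(X,\rho)$, for every finite $X$.

At each site, in the same positions, $r$ qubits are \emph{retained} and the others are \emph{discarded}. The rate is $r/m^d$. Let $\cB\subset\cA$ be the algebra of the retained qubits. Let $\kappa:\cA\to\cB$ be the partial expectation in the state $|0\rangle$ of all discarded qubits.

We consider two versions. In the \emph{unassisted} version there are no other qubits. In the \emph{assisted} version each site has one auxiliary qubit, prepared in $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$ and counted among the $r$ retained qubits. In that case $\cA$, $\omega$, $\cH_\omega$ and $\Omega$ are understood to include the auxiliary qubits.

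A \emph{stationary code} is a sequence of automorphisms $\alpha_j$ of $\cA$ which commute with translations, and such that $\alpha_j$ and $\alpha_j^{-1}$ have a finite range $\rho_j$. Each $\alpha_j$ is thus a reversible quantum cellular automaton \cite{sw}. In the Heisenberg picture, the $j$th encoder is the restriction of $\alpha_j$ to $\cB$. The $j$th decoder is
\[
\delta_j=\kappa\circ\alpha_j^{-1}:\cA\to\cB .
\]
It supplies blank qubits in place of the discarded ones and runs the automaton backwards.

The code is \emph{exact} for $\omega$ if the following limits hold in the strong operator topology on $\cH_\omega$.
\begin{itemize}
\item[(E1)] $\alpha_j(g)\to1$ whenever $g$ is the projection $|0\rangle\langle0|$ of a discarded qubit.
\item[(E2)] $\alpha_\infty(b)=\lim_j\alpha_j(b)$ exists for every $b\in\cB$.
\item[(E3)] $\alpha_\infty(\delta_j(a))\to a$ and $\alpha_j(\delta_j(a))\to a$ for every $a\in\cA$.
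\end{itemize}
In words, the discarded qubits become blank, the retained ones settle down, and the source is recovered from the limiting output.

Let $\log^*t$ be the number of applications of $\log_2$ needed to bring $t$ down to at most $1$. Our main result is the following.

\begin{theorem}\label{main}
Let $d,m,r$ be positive integers with $7<r<m^d$. There are an assisted and an unassisted stationary code, depending only on $d,m,r$, whose ranges satisfy $\rho_j\to\infty$ and $\sup_j\rho_{j+1}/\rho_j<\infty$, and which have the following properties.

(i) The assisted code is exact for every periodic source with $m^d\,\bar h(\omega)<r-7$. In particular it is exact for every ergodic source with $m^dh(\omega)<r-7$.

(ii) Both codes are exact for every Gibbs state of every interaction $\Phi$, at every $\beta$ for which $m^dh^+<r-7$.

(iii) In the situation of (ii) there is $c>0$ such that, for every finite set $F$ and all sufficiently large $j$, each of
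\[
\|(\alpha_j(b)-\alpha_\infty(b))\Omega\|,\qquad
\|(\alpha_\infty\delta_j(a)-a)\Omega\|,\qquad
\|(\alpha_j\delta_j(a)-a)\Omega\|
\]
is at most
\begin{equation}\label{tail}
\exp\Bigl(-c\,\frac{\rho_j^{\,d}}{(\log^*\rho_j)^{2d}}\Bigr)
\end{equation}
for all $a\in\cA_F$ and $b\in\cB_F$ of norm at most one.
\end{theorem}

We postpone the proof to Section \ref{proofs} and first draw some consequences. Given $0<h_0<R<1$, choose $m$ with $(R-h_0)m^d\ge8$ and put $r=\lfloor Rm^d\rfloor$. Then one code of rate at most $R$ is exact for all ergodic sources of entropy rate at most $h_0$. The next lemma describes what exactness preserves.

\begin{lemma}\label{iso}
Suppose that a stationary code is exact for $\omega$, and define the output state by $\hat\omega(b)=\langle\Omega,\alpha_\infty(b)\Omega\rangle$. Then $(\cH_\omega,\alpha_\infty,\Omega)$ is the GNS representation of $\hat\omega$, and
\[
\alpha_\infty(\cB)''=\cA''.
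\]
Moreover $\omega(a)=\lim_j\hat\omega(\delta_j(a))$ for all $a\in\cA$.
\end{lemma}

\begin{proof}
A pointwise strong limit of $*$-homomorphisms is a $*$-homomorphism, so $\alpha_\infty$ is a representation of $\cB$ inside $\cA''$. By (E3), $\cA\subset\alpha_\infty(\cB)''$. The two von Neumann algebras are therefore equal, and $\Omega$ is cyclic for $\alpha_\infty(\cB)$. The last assertion also follows from (E3).
\end{proof}

Thus distinct sources have distinct outputs, and the convergence in (E3) persists when an arbitrary reference system is attached. For the unassisted code and a Gibbs state, the output even determines the time evolution, which is the rescaled modular group of $\Omega$.

We end this section by showing that the rate cannot be improved, and that \eqref{tail} is optimal up to the constant and the factor involving $\log^*$. Here we allow more general competitors. A \emph{local scheme} of range $\rho\ge1$ is a pair of unital completely positive maps $\mathsf C:\cB\to\cA$ and $\mathsf D:\cA\to\cB$, of range $\rho$, commuting with translations. In this definition $\cA$ is the algebra of the source alone and $\cB$ has $r$ qubits per site. Each pair $\alpha_j|_{\cB},\delta_j$ gives a local scheme. In the assisted case one takes the partial expectation over the auxiliary qubits, which does not increase the error.

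\begin{theorem}\label{converse}
Let $\omega$ be a translation-invariant Gibbs state.

(i) If $r<m^dh(\omega)$, there are a cube $Q$ and $\epsilon>0$ such that every local scheme, of any range, has $\|(\mathsf{CD}(a)-a)\Omega\|>\epsilon$ for some $a\in\cA_Q$ with $\|a\|\le1$. In particular no stationary code is exact for $\omega$.

(ii) If $r<m^d$, there is $C$ such that every local scheme of range $\rho$ has $\|(\mathsf{CD}(a)-a)\Omega\|\ge e^{-C\rho^d}$, where $a$ is the matrix $\sigma^z$ of some qubit at the site $0$.
\end{theorem}

\begin{proof}
For a cube $\Lambda$, write $\Lambda'=B(\Lambda,\rho)$ and $\Lambda''=B(\Lambda,2\rho)$. The duals of $\mathsf C$ and $\mathsf D$ take the source in $\Lambda''$ to $r|\Lambda'|$ qubits, and these to a decoded copy $\hat\Lambda$ of $\Lambda$.

(i) We combine the usual rate-distortion converse (cf.\ \cite{dhw}) with \eqref{area}. Let $Q$ have side $n$, and suppose that some scheme has error at most $\epsilon$ on the unit ball of $\cA_Q$. Let $\Lambda$ be tiled by translates $Q_i$ of $Q$, and purify $\omega_{\Lambda''}$ by a system $\mathsf R$. Data processing, the Araki--Lieb inequality and strong subadditivity give, in turn,
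\[
2r|\Lambda'|\ge I(\hat\Lambda:\mathsf R)\ge-2S(\hat\Lambda|\mathsf R)\ge-2\sum_iS(\hat Q_i|\mathsf R).
\]
Expanding in matrix units shows that the states of $\hat Q_i\mathsf R$ and $Q_i\mathsf R$ differ by at most $\epsilon\dim\cA_Q$ in trace norm. The Alicki--Fannes inequality \cite{af} does not involve the dimension of $\mathsf R$. So, if $\epsilon$ is small enough in terms of $Q$, the two conditional entropies differ by at most $1$. By purity, subadditivity and \eqref{area},
\[
-S(Q_i|\mathsf R)=S(\omega_{Q_i})-I(Q_i:\Lambda''\setminus Q_i)\ge m^dh(\omega)n^d-Cn^{d-1}.
\]
Letting $\Lambda$ grow, we obtain $rn^d\ge m^dh(\omega)n^d-Cn^{d-1}-1$. This is false if $n$ was chosen large enough.

(ii) Let $\epsilon$ be the largest operator norm of $\mathsf{CD}(\sigma^z)-\sigma^z$ over the qubits at the site $0$. Feed the scheme a computational basis state, with zeros outside $\Lambda$. Each of the $m^d|\Lambda|$ input bits can then be guessed from the $r|\Lambda'|$ stored qubits with error probability at most $\epsilon/2$. If $\epsilon\le1$, Nayak's bound for random access codes \cite{nayak} gives
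\[
r|\Lambda'|\ge\bigl(1-H_2(\epsilon/2)\bigr)m^d|\Lambda|,
\]
where $H_2$ is the binary entropy. Letting $\Lambda$ grow shows that $\epsilon\ge\epsilon_0>0$, with $\epsilon_0$ depending only on $r/m^d$.

The operator $\mathsf{CD}(\sigma^z)-\sigma^z$ acts on the $M=O(\rho^d)$ qubits of $B(0,2\rho)$. Let $E$ be a rank-one projection on these qubits. Apply \eqref{comp2} to $uEu$ and average over all Pauli products $u$. This gives $2^{-M}\le e^{CM}\omega(E)^\theta$. Hence $\omega_{B(0,2\rho)}\ge e^{-C'M}$, and the error is at least $\epsilon_0e^{-C'M/2}$.
\end{proof}

For a translation-invariant ergodic Gibbs state with $h(\omega)<1$, the infimum of the rates of exact stationary codes, assisted ones included, is therefore $h(\omega)$.

\section{Proof of Theorem \ref{main}}\label{proofs}

We treat both versions together. One retained qubit at each site is called the \emph{marker}; in the assisted version it is the auxiliary qubit. The other $N$ qubits are the \emph{data}. Thus $N=m^d$ or $m^d-1$, and $r-1$ of the data qubits are retained. Put
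\[
q=2^N,\qquad \eta=\frac1{3N}.
\]
The code uses the markers only as controls in the computational basis. Their configuration $\mu\in\{0,1\}^{\Z^d}$ determines a hierarchy of cells, and unitaries act on the data in those cells.

\medskip\noindent\textbf{The cells.}
A \emph{hierarchy} is a sequence of partitions of $\Z^d$ into finite cells of levels $j=0,1,\dots$. Cells of level $0$ are single sites. Each cell of level $j\ge1$ is a union of cells of level $j-1$, its \emph{children}. The \emph{tree} of a cell records its subdivisions at all lower levels.

Suppose that a hierarchy is assigned to every $\mu$, and fix a nonempty finite set $F$. The \emph{variants} of $\mu$ are the configurations that agree with $\mu$ outside $F$. Call a cell \emph{remote} if it is disjoint from $F$ and occurs, at the same level and with the same tree, for every variant. Let $D_j$ be the complement of the union of the remote cells of level $j$. It depends only on $\mu$ outside $F$, and it is a union of level-$j$ cells for each variant. Children of remote cells are remote, so
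\[
F=D_0\subset D_1\subset D_2\subset\cdots .
\]

Given scales $L_j$, call a site $y$ \emph{$j$-repetitive} if there is $v$ with $0<|v|\le L_j$ such that $\mu_u=\mu_{u+v}$ for all $u\in y+\Lambda_{L_j}$.

\begin{lemma}\label{cells}
There are integers $K\ge32$ and $A\ge5$, depending only on $d$ and $\eta$, and a translation-covariant assignment of a hierarchy to every $\mu$, such that the following hold for $j\ge1$ with
\[
L_j=K^j,\qquad R_j=AL_j\log^*L_j .
\]

(a) The level-$j$ cell containing $x$ has diameter at most $5L_j$. This cell and its tree are determined by $\mu$ on $B(x,R_j)$. In particular $D_j\subset B(F,R_j)$.

(b) If $B(x,L_j)$ contains no $j$-repetitive site, the level-$j$ cell $C$ containing $x$ has $|C|\ge(L_j/2)^d$, and at most $\eta|C|/2$ of its sites are within distance $L_{j-1}$ of its complement.

(c) If the $\mu_x$ are independent fair bits, then almost surely $D_j\subset B(0,12L_j)$ for all large $j$.
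\end{lemma}

\begin{proof}
We use the following consequence of Linial's colour reduction \cite{linial}. Consider a graph of degree at most $\Delta$, whose vertices carry labels from a set of size $M\ge2$, adjacent labels being different. There is a deterministic rule that selects a maximal independent set, the decision at a vertex depending only on its labelled neighbourhood of radius $O_\Delta(\log^*M)$.

Take $K$ to be a power of two, put $L_0=1$, and write $L=L_j$. Define
\[
\xi_y=\prod_{i=0}^{j-1}\mu_{y+ie_1}.
\]
The $\xi$-pattern at $y$ is $(\xi_{y+u})_{u\in\Lambda_L}$, and the $\mu$-pattern is defined in the same way. If the $\xi$-pattern at $y$ differs from those at all other sites of $B(y,L)$, give $y$ the label $(1,\xi\text{-pattern})$. Otherwise give it the label $(2,\mu\text{-pattern})$. Labels of the first kind are needed only for (c).

Let $\cN^{(0)}$ be the set of sites $y$ whose label differs from those of all other sites of $B(y,L)$. It contains every site that is not $j$-repetitive. For $t=1,\dots,\log_2L$, join the points of $\cN^{(t-1)}$ at distance at most $2^t$, and let $\cN^{(t)}$ be the maximal independent set selected by the rule. These graphs have degree at most $5^d$, and adjacent labels differ.

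Call the last set $\cN_j$. Its points are more than $L$ apart, and every site of $\cN^{(0)}$ is within distance $2L$ of it. There are $2^{L^d+1}$ possible labels. Summing the dependence radii over $t$, we see that membership in $\cN_j$ is determined by $\mu$ within distance $O(L\log^*L)$.

Let $f(y)$ be the point of $\cN_j$ within distance $L/2$ of $y$, if there is one. Otherwise let it be the lexicographically first point of $\cN_j$ within distance $2L$, and leave it undefined if there is none. The \emph{root} of a cell is its lexicographically first site. For each $z\in\cN_j$, merge the level-$(j-1)$ cells whose roots are sent to $z$ by $f$. The cells at whose roots $f$ is undefined pass to level $j$ unchanged.

(a) By induction the diameter is at most $4L+10L_{j-1}\le5L$. Also by induction, the cell of $x$ and its tree are determined by $\cN_1,\dots,\cN_j$ in $B(x,10L)$. This gives (a) for a suitable $A$.

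(b) Under the hypothesis, $f$ is defined at the root of the level-$(j-1)$ cell of $x$. Let $z$ be its value. Then $C\supset B(z,L/4)$, so $|C|\ge(L/2)^d$.

Suppose that $y\in C$ and $y'\notin C$ are within distance $L_{j-1}$. The roots of their level-$(j-1)$ cells lie in $B(y,6L_{j-1})$, and $f$ sends exactly one of them to $z$. Hence they are separated by the boundary of a cube $B(z',L/2)$ or $B(z',2L)$ with $z'\in\cN_j\cap B(z,8L)$. There are at most $17^d$ such points $z'$. The number of possible $y$ is therefore at most $C_dL_{j-1}L^{d-1}\le2^dC_d|C|/K$. Choose $K$ so large that this is at most $\eta|C|/2$.

(c) Changing $\mu$ in $F$ can change $\xi$ only if some segment of length $j$ in direction $e_1$ meets $F$ and carries only ones outside $F$. This has probability at most $j|F|2^{|F|-j}$.

Next fix $y$ and $v\ne0$. Each event $\{\xi_u\ne\xi_{u+v}\}$ has probability at least $2^{-j-1}$. A greedy choice gives at least $L^d/(6j)$ sites $u\in y+\Lambda_L$ for which these events involve disjoint sets of bits. Since $L\ge4^j$, the $\xi$-patterns at $y$ and $y+v$ agree with probability at most $\exp(-2^j/(12j))$. There are $e^{O(j)}$ pairs with $y\in B(F,L)$ and $0<|v|\le L$.

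By the Borel--Cantelli lemma, almost surely and for all large $j$, the field $\xi$ is the same for all variants and every site of $B(F,L)$ has a label of the first kind. Then all labels, and hence $\cN_j$ and $f$, are the same for all variants.

For such $j$, consider a level-$j$ cell at distance more than $5L_j$ from $D_{j-1}$. Its children are remote. For any variant they lie in a single level-$j$ cell, which cannot reach $D_{j-1}$ and so has no other children. The cell is therefore remote. It follows that $D_j\subset B(D_{j-1},10L_j)$ for all large $j$, and (c) follows by summing the radii.
\end{proof}

\noindent\textbf{The unitaries.}
For a finite set $C$, let $\cH_C=(\C^q)^{\otimes C}$ be its data space. Let $G_C$ be the projection onto the subspace where all discarded qubits of $C$ are in the state $|0\rangle$. Its rank is $2^{(r-1)|C|}$. A vector fixed by $G_C$ is called \emph{clean on $C$}.

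A \emph{test} is a pair $(n,p)$, where $p$ is a projection on $\cH_{\Lambda_n}$ of rank at most $2^{(r-6)n^d}$. Say that $n$ is \emph{admissible} for $C$ if
\[
n\,(|C|+1)^{q^{2n^d}}\le2^{|C|}.
\]
Any fixed $n$ is admissible for all sufficiently large sets.

Take a test with admissible $n$, and a family of disjoint translates of $\Lambda_n$ inside $C$ that cover at least $(1-\eta)|C|$ sites. Form the subspace of $\cH_C$ fixed by the translates of $p$ to all cubes of the family. Let $T_C$ be the span of these subspaces over all such tests and families, with $T_C=\{0\}$ if there are none. We claim that
\begin{equation}\label{dimT}
\dim T_C\le2^{(r-4+1/3)|C|}.
\end{equation}

To see this, fix $n$ and a family of $M$ cubes. The range of any test is the range of a matrix $X$ with $q^{n^d}$ rows and $2^{(r-6)n^d}$ columns. The matrices $X^{\otimes M}$ lie in a symmetric tensor power, of dimension at most $(M+1)^{q^{2n^d}}$, and each matrix in that space has rank at most $2^{(r-6)|C|}$. Their ranges therefore span at most $(|C|+1)^{q^{2n^d}}2^{(r-6)|C|}$ dimensions. The uncovered sites contribute a factor at most $q^{\eta|C|}=2^{|C|/3}$. There are at most $2^{|C|}$ families. Finally, the sum of $(|C|+1)^{q^{2n^d}}$ over admissible $n$ is at most $2^{|C|}$. This proves \eqref{dimT}.

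\begin{lemma}\label{gates}
Let $T'\subset\cH_C$ be a subspace with $\dim T'=\dim T_C$. Let $S$ be the span of the vectors $yt$, where $t\in T'$ and $y$ is an operator acting on at most $\eta|C|$ sites. There is a unitary $W$ on $\cH_C$ such that

(a) every vector of $WT'$ is clean on $C$;

(b) $W$ fixes every vector of $S$ that is clean on $C$.
\end{lemma}

\begin{proof}
We have $T'\subset S$, and by \eqref{dimT}
\[
\dim S\le2^{|C|}q^{2\eta|C|}\dim T'\le2^{(r-2)|C|}\le\tfrac12\operatorname{rank}G_C .
\]
Hence $\ran G_C\cap S^\perp$ has dimension at least $\dim T'$. Choose in it a subspace $O$ of the same dimension as $O'=(1-G_C)T'$. The subspaces $O$ and $O'$ are orthogonal. Let $W$ exchange them and be the identity on $(O\oplus O')^\perp$.

A clean vector of $S$ is orthogonal to both $O$ and $O'$, which gives (b). Now let $t\in T'$. The vector $G_Ct$ is orthogonal to $O'$. It is also orthogonal to $O$, since $\langle o,G_Ct\rangle=\langle o,t\rangle=0$ for $o\in O$. Thus $Wt=G_Ct+W(1-G_C)t$, and both terms are clean.
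\end{proof}

We now attach a unitary $V_C$ on $\cH_C$ to each cell with its tree. At level $0$ let $V_C=1$. If $C$ has children $C_1,\dots,C_k$, put
\[
T'_C=(V_{C_1}\otimes\dots\otimes V_{C_k})\,T_C,\qquad
V_C=W_C\,(V_{C_1}\otimes\dots\otimes V_{C_k}),
\]
where $S_C$ and $W_C$ are given by Lemma \ref{gates} for $T'_C$. The choices are made once for each translation class of trees. By Lemma \ref{gates}(a), at every level $j\ge1$,
\begin{equation}\label{clean}
V_CT_C\subset\ran G_C .
\end{equation}

Let $v_{j,x}$ be the following unitary, controlled by the markers in $B(x,R_j)$. It applies $V_C$ if $x$ is the root of a level-$j$ cell $C$, and does nothing otherwise. For fixed $j$ these unitaries commute, since for each marker configuration they act on disjoint cells. For local $a$ define
\[
\alpha_j(a)=\Bigl(\prod_xv_{j,x}\Bigr)^*a\,\Bigl(\prod_xv_{j,x}\Bigr),
\]
with the product over any sufficiently large finite set. This extends to an automorphism of $\cA$ commuting with translations. It and its inverse have range $\rho_j=2R_j$, and the ratios $\rho_{j+1}/\rho_j$ are bounded. This is the code. It has been defined without reference to a source.

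\medskip\noindent\textbf{Stabilisation.}
Fix a source, a finite set $F$ and a test $(n,p)$. The sets $nz+\Lambda_n$, $z\in\Z^d$, are the \emph{grid cubes}. The translates of $p$ to the grid cubes commute with one another and with the marker values. We regard all of these as classical random variables, with joint law $\PP$ given by $\Omega$, and we identify events with projections on $\cH_\omega$. A grid cube \emph{fails} if its translate of $p$ takes the value $0$. It is \emph{sound} if it is disjoint from $F$ and does not fail.

Let $E_j$ be the following event: for every variant of $\mu$, each level-$j$ cell $C\subset D_{j+1}$ has $|C|\ge(L_j/2)^d$, and the sound cubes contained in $C$ cover at least $(1-\eta)|C|$ sites. This event involves finitely many qubits, all outside $F$. Hence the projection
\[
E^J=\prod_{j\ge J}E_j
\]
commutes with $\cA_F$. We always take $J\ge1$ so large that $n$ is admissible for every set of at least $(L_J/2)^d$ sites.

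\begin{lemma}\label{stable}
Let $\psi\in\ran E^J$, $a\in\cA_F$ and $b\in\cB_F$. Then

(a) $\alpha_j(G_F)\psi=\psi$ for $j\ge J$;

(b) $\alpha_i(\delta_j(a))\psi=a\psi$ for $i\ge j\ge J$;

(c) $\alpha_j(b)\psi=\alpha_{j-1}(b)\psi$ whenever
\begin{equation}\label{gap}
\eta(L_j/2)^d\ge|B(F,R_J)| .
\end{equation}
\end{lemma}

\begin{proof}
Each assertion involves finitely many levels. By linearity we may assume that the markers outside $F$ have definite values in a region large enough to determine all the cells that occur below. Let $\cM$ be the subspace of $\ran E^J$ with these marker values. It is invariant under $\cA_F$.

For a variant $\nu$, let $U_j(\nu)$ be the tensor product of the $V_C$ over its level-$j$ cells in $D_j$. Put
\[
\sU_j=\sum_\nu|\nu_F\rangle\langle\nu_F|\otimes U_j(\nu).
\]
The unitaries of the remote cells act outside $D_j$ and do not depend on $\nu$. So, on vectors with the prescribed marker values,
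\begin{equation}\label{local}
\alpha_j(w)=\sU_j^*w\,\sU_j,\qquad\alpha_j^{-1}(w)=\sU_jw\,\sU_j^*
\end{equation}
for every operator $w$ acting on the markers in $F$ and the data in $D_j$. Moreover
\[
\sU_j=\sW_jY_j\sU_{j-1}.
\]
Here $\sW_j$ applies $W_C$ to each level-$j$ cell in $D_j$, controlled by $\nu$. The unitary $Y_j$ is the product of the $V_C$ over the level-$(j-1)$ cells in $D_j\setminus D_{j-1}$. These cells are remote, so $Y_j$ does not depend on $\nu$.

For a subspace $T\subset\cH_C$, we say that a vector \emph{lies in $T$ on $C$} if it belongs to the tensor product of $T$ with the space of all other degrees of freedom. Let $\chi\in\cM$ and $j\ge J$. Decompose $\chi$ according to which grid cubes in $D_{j+1}$ are sound. The definitions of $E_j$ and $T_C$ show that $\chi$ lies in $T_C$ on $C$, for every level-$j$ cell $C\subset D_{j+1}$ of every variant. By \eqref{clean},
\begin{equation}\label{cl2}
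\sU_j\chi\ \text{ is clean on }D_j,\qquad
Y_{j+1}\sU_j\chi\ \text{ is clean on }D_{j+1}.
\end{equation}
With \eqref{local}, the first statement proves (a).

Now let $j>J$, and let the markers of $\chi$ in $F$ be definite. For each level-$j$ cell $C\subset D_j$ of that variant, the vector $Y_j\sU_{j-1}\chi$ lies in $T'_C\subset S_C$ on $C$. It is clean on $C$ by \eqref{cl2}. By Lemma \ref{gates}(b) it is fixed by $\sW_j$. By linearity and iteration,
\begin{equation}\label{idle}
\sU_i\chi=Y_i\cdots Y_{j+1}\sU_j\chi\qquad(\chi\in\cM,\ i\ge j\ge J).
\end{equation}

For (b), note that $\delta_j(a)$ is diagonal in the markers outside $F$, and that $\alpha_i$ fixes the projections onto marker values. For the prescribed values, $\delta_j(a)$ acts as $w=\kappa(\sU_ja\,\sU_j^*)$. This operator satisfies $wG_{D_j}=G_{D_j}\sU_ja\,\sU_j^*G_{D_j}$. Applying \eqref{cl2} to $\psi$ and to $a\psi$ gives $w\,\sU_j\psi=\sU_ja\psi$. Since $w$ commutes with $Y_{j+1},\dots,Y_i$, equation \eqref{idle} gives $w\,\sU_i\psi=\sU_ia\psi$. By \eqref{local}, this is (b).

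For (c), observe that \eqref{gap} forces $j>J$. We know that $\sW_j$ fixes $Y_j\sU_{j-1}\psi$, and $Y_j$ commutes with $b$. By \eqref{local} it is enough to show that $\sW_j$ also fixes
\[
\zeta=b\,Y_j\sU_{j-1}\psi .
\]
We may take $b=e\otimes b_0$, where $e=|\nu'_F\rangle\langle\nu_F|$ and $b_0$ acts on retained data in $F$. Applying \eqref{idle} to $\psi$ and to $e\psi$, starting from level $J$, gives
\[
\zeta=y\,Y_j\sU_{j-1}\,e\psi,\qquad y=b_0\,U_J(\nu)\,U_J(\nu')^* .
\]
The operator $y$ acts on the data in $D_J$. Let $C\subset D_j$ be a level-$j$ cell of $\nu'$. By \eqref{gap} and the definition of $E_j$, we have $|D_J|\le\eta|C|$. Since $Y_j\sU_{j-1}e\psi$ lies in $T'_C$ on $C$, the vector $\zeta$ lies in $S_C$ on $C$. It is also clean on $C$, by \eqref{cl2} and because $b$ does not act on discarded qubits. Lemma \ref{gates}(b) now gives $\sW_j\zeta=\zeta$.
\end{proof}

\noindent\textbf{Probability estimates.}
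It remains to show that $\Omega$ is close to $\ran E^J$ for a suitable test. The test may depend on the source, since it plays no part in the definition of the code.

\begin{lemma}\label{prob}
(a) In the situation of Theorem \ref{main}(i), for every $\epsilon>0$ there is a test such that $\lim_{J\to\infty}\PP(E^J)\ge1-\epsilon$.

(b) In the situation of Theorem \ref{main}(ii), there are a test and $c_0>0$, independent of $F$, such that $1-\PP(E_j)\le\exp(-c_0L_j^d)$ for all large $j$.
\end{lemma}

\begin{proof}
Put $\eta_1=2^{-d-2}\eta$ and define two kinds of event.
\begin{itemize}
\item $\mathcal F_j(x)$: the failing grid cubes contained in $B(x,5L_j)$ cover more than $\eta_1L_j^d$ sites.
\item $\mathcal R_j(y,v)$: $\mu_u=\mu_{u+v}$ for all $u$ in
$Z=\{u\in y+\Lambda_{L_j}:\ u\notin F,\ u+v\notin F\}$.
\end{itemize}
Note that $|Z|\ge L_j^d-2|F|$. We claim that, for large $j$, the event $E_j$ holds unless one of the following occurs:
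\begin{equation}\label{bad}
\begin{aligned}
&\mathcal F_j(x)&&\text{for some }x\in D_{j+1};\\
&\mathcal R_j(y,v)&&\text{for some }y\in B(F,R_{j+1}+L_j),\quad 0<|v|\le L_j .
\end{aligned}
\end{equation}
Indeed, if none occurs, Lemma \ref{cells}(b) applies to every level-$j$ cell $C\subset D_{j+1}$ of every variant. Once $n\le L_{j-1}$, at most $\eta|C|/2$ sites of $C$ belong to grid cubes not contained in $C$. Failing cubes contained in $C$ cover at most $\eta|C|/4$ sites. Cubes meeting $F$ cover at most $|F|n^d$ sites, which is less than $\eta|C|/4$ for large $j$. This proves the claim. The number of possible indices in \eqref{bad} is at most polynomial in $L_j$.

In the assisted version the markers are independent fair bits, and
\begin{equation}\label{fair}
\PP(\mathcal R_j(y,v))=2^{-|Z|}.
\end{equation}

(a) Take $n$ to be a large multiple of the period. By the definition of $\bar h$, there is a test with
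\[
1-\omega(p)\le\epsilon\,\eta_1(26K)^{-d}.
\]
The failure indicators form a stationary random field. By the pointwise ergodic theorem, their frequency in growing cubes about the origin converges almost surely to a random variable $\varphi$ with mean $1-\omega(p)$. By Markov's inequality, $\varphi<\eta_1(26K)^{-d}$ with probability at least $1-\epsilon$.

On this event, the failing cubes in $B(0,13KL_j)$ cover fewer than $\eta_1L_j^d$ sites for all large $j$. By Lemma \ref{cells}(c), this ball almost surely contains $B(D_{j+1},5L_j)$ for all large $j$. So events of the first kind in \eqref{bad} occur for only finitely many $j$. The same holds almost surely for the second kind, by \eqref{fair} and the Borel--Cantelli lemma. This proves (a).

(b) We first bound the probability of $\mathcal R=\mathcal R_j(y,v)$ in the unassisted version. For $I\subset Z$, let $X_I$ flip the markers in $I$. The projections $X_I\mathcal RX_I$ are mutually orthogonal. To see this, take $I\ne I'$ and a point $u$ of $I\triangle I'$ that maximises $u\cdot v$. The two projections prescribe different parities for $\mu_u+\mu_{u+v}$.

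It follows that, for $1\le k\le|Z|$, some $I$ of size $k$ satisfies
\[
\omega(X_I\mathcal RX_I)\le\binom{|Z|}{k}^{-1}\le(k/|Z|)^k .
\]
By \eqref{comp2}, $\omega(\mathcal R)\le\bigl(e^C(k/|Z|)^\theta\bigr)^k$. Taking $k=\lfloor\lambda|Z|\rfloor$ with a small constant $\lambda>0$, we get $\omega(\mathcal R)\le e^{-k}$. So in both versions $\mathcal R_j(y,v)$ has probability exponentially small in $L_j^d$.

Next we choose the test. By \eqref{hplus} there is $g>-\phi'(\beta-)$ such that
\[
m^d\bigl(\phi(\beta)+\beta g\bigr)<(r-7)\ln2 .
\]
Let $Q$ be the set of $(mn)^d$ source qubits in a grid cube, and let $p^0$ be the spectral projection of $H_Q$ for energies at most $g(mn)^d$. For large $n$,
\[
\tr p^0\le e^{\beta g(mn)^d}\,\Xi_Q(\beta)\le2^{(r-7)n^d}.
\]
Fix a small $t>0$ with $\phi(\beta-t)-\phi(\beta)<tg$. Then
\begin{equation}\label{chernoff}
\frac{\tr e^{-\beta H_Q}(1-p^0)}{\Xi_Q(\beta)}
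\le e^{-tg(mn)^d}\,\frac{\Xi_Q(\beta-t)}{\Xi_Q(\beta)}\le e^{-c_1n^d}
\end{equation}
for large $n$, with $c_1>0$ independent of $n$.

In the assisted version take $p=p^0$. In the unassisted version let $p$ be the support of the partial trace of $p^0$ over the markers. Then $1\otimes p\ge p^0$ and $\tr p\le2^{n^d}\tr p^0$. In both cases $(n,p)$ is a test, and \eqref{chernoff} bounds its failure probability in the finite-volume Gibbs state.

Write $L=L_j$. The ball $B(x,5L)$ contains at most $(11L/n)^d$ grid cubes. Decouple them as in Proposition \ref{araki}(b). The perturbation $P$ has $O(L^d/n)$ terms. In the state $\omega^P$ the cubes fail independently, so a union bound over the set of failing cubes gives
\[
\omega^P(\mathcal F_j(x))\le2^{(11L/n)^d}e^{-c_1\eta_1L^d}.
\]
By \eqref{comp1},
\[
\PP(\mathcal F_j(x))\le\exp\bigl\{(C_3/n-\theta c_1\eta_1)L^d\bigr\},
\]
with $C_3$ independent of $n$. Fix $n$ so large that the exponent is negative. Since $D_{j+1}\subset B(F,R_{j+1})$, a union bound over \eqref{bad} proves (b).
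\end{proof}

\noindent\textbf{End of the proof.}
Fix $F$. In both (i) and (ii), Lemma \ref{prob} shows that $\Omega$ is a norm limit of vectors $E^J\Omega$, for suitable tests and levels $J$. Since $E^J$ commutes with $\cA_F$, each vector $a'\Omega$ with $a'\in\cA_F$ is a limit of vectors to which Lemma \ref{stable} applies.

On such vectors the sequence $\alpha_j(b)$, $b\in\cB_F$, is eventually constant. As it is uniformly bounded, it converges on $a'\Omega$. Now $F$ is arbitrary, the vectors $a'\Omega$ are dense in $\cH_\omega$, and local observables are norm dense. This proves (E2).

Letting $i\to\infty$ in Lemma \ref{stable}(b) gives $\alpha_\infty(\delta_j(a))\psi=a\psi$ for $j\ge J$. The same density argument, applied to this identity and to Lemma \ref{stable}(a) and (b), proves (E1) and (E3). This establishes (i) and (ii).

For (iii), take the test of Lemma \ref{prob}(b). Given a large $j$, let $J$ be the largest level satisfying \eqref{gap}. Then $J<j$. For large $j$ we have $|B(F,R_{J+1})|\le(3R_{J+1})^d$, so maximality of $J$ gives
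\[
L_J\ge c_2\,\frac{L_j}{\log^*L_j}\ge c_3\,\frac{\rho_j}{(\log^*\rho_j)^2},
\]
with $c_2,c_3>0$ independent of $F$. By Lemma \ref{stable}, the three operators
\[
\alpha_j(b)-\alpha_\infty(b),\qquad\alpha_\infty\delta_j(a)-a,\qquad\alpha_j\delta_j(a)-a
\]
annihilate $E^J\Omega$, and each has norm at most $2$. The three errors are therefore at most
\[
2\,\|\Omega-E^J\Omega\|\le2\Bigl(\sum_{i\ge J}e^{-c_0L_i^d}\Bigr)^{1/2}\le e^{-c_0L_J^d/3}
\]
for large $j$. This is \eqref{tail}, and Theorem \ref{main} is proved. \qed

\begin{thebibliography}{99}
\bibitem{shannon} C. E. Shannon, A mathematical theory of communication, \emph{Bell Syst. Tech. J.} \textbf{27} (1948), 379 and 623.
\bibitem{gno} R. M. Gray, D. L. Neuhoff and D. S. Ornstein, Nonblock source coding with a fidelity criterion, \emph{Ann. Probab.} \textbf{3} (1975), 478.
\bibitem{krieger} W. Krieger, On entropy and generators of measure-preserving transformations, \emph{Trans. Amer. Math. Soc.} \textbf{149} (1970), 453.
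\bibitem{hochman} M. Hochman, Isomorphism and embedding of Borel systems on full sets, \emph{Acta Appl. Math.} \textbf{126} (2013), 187.
\bibitem{vt} S. Vatedka and A. Tchamkerten, Local decode and update for big data compression, \emph{IEEE Trans. Inform. Theory} \textbf{66} (2020), 5790.
\bibitem{schumacher} B. Schumacher, Quantum coding, \emph{Phys. Rev. A} \textbf{51} (1995), 2738.
\bibitem{pm} D. Petz and M. Mosonyi, Stationary quantum source coding, \emph{J. Math. Phys.} \textbf{42} (2001), 4857.
\bibitem{ds} N. Datta and Y. Suhov, Data compression limit for an information source of interacting qubits, arXiv:quant-ph/0207069.
\bibitem{bkss} I. Bjelakovi\'c, T. Kr\"uger, R. Siegmund-Schultze and A. Szko{\l}a, The Shannon--McMillan theorem for ergodic quantum lattice systems, \emph{Invent. Math.} \textbf{155} (2004), 203.
\bibitem{bs} I. Bjelakovi\'c and A. Szko{\l}a, The data compression theorem for ergodic quantum information sources, arXiv:quant-ph/0301043.
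\bibitem{jhhh} R. Jozsa, M. Horodecki, P. Horodecki and R. Horodecki, Universal quantum information compression, \emph{Phys. Rev. Lett.} \textbf{81} (1998), 1714.
\bibitem{ky} A. Kaltchenko and E.-H. Yang, Universal compression of ergodic quantum sources, \emph{Quantum Inf. Comput.} \textbf{3} (2003), 359.
\bibitem{datta} N. Datta, Entropy concentration and universal typicality for almost i.i.d.\ quantum sources, arXiv:2605.20092.
\bibitem{cs} \emph{Connes--St{\o}rmer Bernoulli shifts of same entropy are isomorphic}, preprint, arXiv:2612.17299.
\bibitem{chained} I. Bjelakovi\'c, T. Kr\"uger, R. Siegmund-Schultze and A. Szko{\l}a, Chained typical subspaces: a quantum version of Breiman's theorem, arXiv:quant-ph/0301177.
\bibitem{linial} N. Linial, Locality in distributed graph algorithms, \emph{SIAM J. Comput.} \textbf{21} (1992), 193.
\bibitem{hsw} A. E. Holroyd, O. Schramm and D. B. Wilson, Finitary coloring, \emph{Ann. Probab.} \textbf{45} (2017), 2867.
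\bibitem{br} O. Bratteli and D. W. Robinson, \emph{Operator Algebras and Quantum Statistical Mechanics 2}, 2nd ed., Springer, 1997.
\bibitem{djp} J. Derezi\'nski, V. Jak\v{s}i\'c and C.-A. Pillet, Perturbation theory of $W^*$-dynamics, Liouvilleans and KMS-states, \emph{Rev. Math. Phys.} \textbf{15} (2003), 447.
\bibitem{wolf} M. M. Wolf, F. Verstraete, M. B. Hastings and J. I. Cirac, Area laws in quantum systems: mutual information and correlations, \emph{Phys. Rev. Lett.} \textbf{100} (2008), 070502.
\bibitem{pettinari} L. Pettinari, A finite-range, translation-invariant counterexample to weak Gibbsianity, arXiv:2610.41871.
\bibitem{wesle} M. Wesle, A counterexample to the weak Gibbs and regularity conjectures, arXiv:2611.06617.
\bibitem{sw} B. Schumacher and R. F. Werner, Reversible quantum cellular automata, arXiv:quant-ph/0405174.
\bibitem{dhw} N. Datta, M.-H. Hsieh and M. M. Wilde, Quantum rate distortion, reverse Shannon theorems, and source-channel separation, \emph{IEEE Trans. Inform. Theory} \textbf{59} (2013), 615.
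\bibitem{af} R. Alicki and M. Fannes, Continuity of quantum conditional information, \emph{J. Phys. A} \textbf{37} (2004), L55.
\bibitem{nayak} A. Nayak, Optimal lower bounds for quantum automata and random access codes, \emph{Proc. 40th IEEE Symposium on Foundations of Computer Science} (1999), 369.
\end{thebibliography}

\end{document}
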